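# Short proofs for the complexity of selecting representative association rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Schwarz and Terzi studied how to choose, from a collection of association rules with a common right-hand side, a subset with the most true positives under a budget on false positives. They showed that the problem is NP-hard when any applicable rule triggers a prediction, and solvable in polynomial time when the rules' predictions are averaged.

We give short, complete proofs of both statements. For the first, we read a CNF formula as a transaction database, so the only result assumed is Cook's theorem. For the second, we make one pass over the rules with a list of candidate subsets. The techniques are classical, and the contribution is the simpler derivation.

## 1 Introduction

A rule miner can return more rules than anyone can inspect. Davis, Schwarz and Terzi [5] proposed keeping a subset that predicts each right-hand side well. Their main theoretical result is that the difficulty of finding the best subset depends on how its predictions are combined.

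Their hardness proof starts from RED-BLUE SET COVER [3]. That problem already asks to cover the good elements while touching few bad ones, so the reduction is a change of vocabulary and the hardness itself is imported.

The reason for the hardness can be seen directly in Table 1. Suppose we may keep any of the four rules $\{\ell\}\to\{y\}$ with $\ell\in\{a,\bar a,b,\bar b\}$, and we predict $y$ whenever a kept rule applies. Each rule costs one false positive. To predict every occurrence of $y$ with a budget of two, we must keep one of $a,\bar a$ and one of $b,\bar b$. We are therefore choosing a truth assignment, and the remaining two transactions require it to satisfy $(a\vee b)\wedge\bar a$. This example contains the whole hardness argument.

Table 1: The formula $(a\vee b)\wedge \bar a$ as a database of eight transactions.

| Without $y$ | With $y$ |
|---|---|
| $\{a\}$ | $\{a,\bar a,y\}$ |
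| $\{\bar a\}$ | $\{b,\bar b,y\}$ |
| $\{b\}$ | $\{a,b,y\}$ |
| $\{\bar b\}$ | $\{\bar a,y\}$ |

**1.1 The problem** The input is a database, a collection of rules with the same right-hand side, and a budget on false positives. The output is a subset of the rules with as many true positives as the budget permits. Different right-hand sides are treated independently in [5], so it suffices to consider one. We prove Propositions 3.1 and 3.2 of [5], under the same numbers and with no added assumptions.

**1.2 Roadmap** Section 2 fixes notation. Section 3 states both propositions and proves hardness, and Section 4 gives the algorithm and its proof. Section 5 credits the ingredients and compares the proofs with earlier ones. Section 6 concludes.

## 2 Preliminaries

A database $T$ is a list of $n$ transactions, each a set of items. Fix an itemset $Y$ and a collection $\mathcal R_y$ of $m$ rules $X\to Y$, each with $X\cap Y=\emptyset$. The rule $r:X\to Y$ *applies* to a transaction $t$ if $X\subseteq t$.

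**Definition 2.1.** Among the transactions to which $r$ applies, those containing $Y$ form the set $\mathrm{TP}(r)$ of *true positives*. The others form the set $\mathrm{FP}(r)$ of *false positives*.

**2.1 Rule-aggregation functions** Let $S\subseteq\mathcal R_y$. The function $\mathcal A_1$ predicts $Y$ when some rule of $S$ applies. Its true and false positives are

$$\mathrm{TP}_1(S)=\bigcup_{r\in S}\mathrm{TP}(r),\qquad \mathrm{FP}_1(S)=\bigcup_{r\in S}\mathrm{FP}(r).$$

The function $\mathcal A_{avg}$, defined for nonempty $S$, draws a rule uniformly from $S$ and predicts $Y$ if that rule applies. Put

$$p(S)=\sum_{r\in S}|\mathrm{TP}(r)|,\qquad f(S)=\sum_{r\in S}|\mathrm{FP}(r)|.$$

The expected numbers of true and false positives are then $p(S)/|S|$ and $f(S)/|S|$. These are the quantities written $|\mathrm{TP}_{avg}(S)|$ and $|\mathrm{FP}_{avg}(S)|$ in [5].

## 3 Problem definitions

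**Problem 3.1** ($\mathcal A_1$-RULE SELECTION). *Given $T$, $\mathcal R_y$ and an integer $\mathbf B$, maximize $|\mathrm{TP}_1(S)|$ over all $S\subseteq\mathcal R_y$ with $|\mathrm{FP}_1(S)|\le\mathbf B$.*

We use Cook's theorem [4, 6]: deciding whether a Boolean formula in conjunctive normal form is satisfiable is NP-complete.

**Proposition 3.1.** *Problem 3.1 is NP-hard, even when each rule has one item on each side.*

*Proof.* Take a CNF formula in the variables $x_1,\dots,x_v$, and view its clauses as sets of literals. Add the clauses $\{x_i,\bar x_i\}$ for $i=1,\dots,v$, which does not affect satisfiability. Let the items be the $2v$ literals and a new item $y$. Set $Y=\{y\}$ and $\mathbf B=v$, and create

- for each literal $\ell$, the transaction $\{\ell\}$ and the rule $\{\ell\}\to\{y\}$;
- for each clause $C$, the transaction $C\cup\{y\}$.

This takes polynomial time. Identify a set of rules with its set $S$ of literals. It has exactly $|S|$ false positives, and one true positive for each clause it meets.

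If the formula is satisfiable, the $v$ true literals of a satisfying assignment meet every clause. Conversely, suppose $|S|\le v$ and $S$ meets every clause. Then $S$ meets the $v$ disjoint pairs $\{x_i,\bar x_i\}$, so it contains exactly one literal from each. Making these literals true satisfies every clause. Hence the optimum equals the number of clauses if and only if the formula is satisfiable. ∎

**Remark.** Problem 3.1 allows any collection of rules, but hardness persists if $\mathcal R_y$ must consist of all rules $X\to Y$ with $X\ne\emptyset$ that reach a support threshold. Here the support is the number of transactions containing $X\cup Y$. Let $q$ be the number of clauses, including the added ones, and add $q$ copies of the transaction $\{\ell,y\}$ for each literal $\ell$. Our rules now have support at least $q+1$, while any rule with a longer left-hand side has support at most $q$. Each $S$ gains $q|S|$ true positives and no false positives. So the optimum is $qv+q$ exactly when the formula is satisfiable.

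**Problem 3.2** ($\mathcal A_{avg}$-RULE SELECTION). *Given $T$, $\mathcal R_y$ and a rational $\mathbf B$, maximize $p(S)/|S|$ over all nonempty $S\subseteq\mathcal R_y$ with $f(S)/|S|\le \mathbf B$, or report that no such set exists.*

**Proposition 3.2.** *Problem 3.2 has an exact polynomial-time algorithm. After the true and false positives of each rule have been counted, it uses $O(m^3n)$ arithmetic operations.*

The proof is in the next section.

## 4 An algorithm for $\mathcal A_{avg}$-RULE SELECTION

Call $(|S|,f(S))$ the *key* of $S$. The key determines whether $S$ is feasible, and among sets with the same key a larger $p(S)$ is better. We therefore keep one set per key.

---

**Algorithm 1** One-pass selection.

**Input:** $T$, $\mathcal R_y=\{r_1,\dots,r_m\}$ and $\mathbf B$.
**Output:** An optimal subset of $\mathcal R_y$, or "infeasible".

1. Set $L=\{\emptyset\}$.
2. For $i=1,\dots,m$:
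   - set $L= L\cup\{S\cup\{r_i\}:S\in L\}$;
   - for each key occurring in $L$, keep only one set, with the largest $p$.
3. Return a feasible $S\in L$ maximizing $p(S)/|S|$, or "infeasible" if $L$ has no feasible member.

---

*Proof of Proposition 3.2.* Say that $S'$ *replaces* $S$ if the two sets have the same key and $p(S')\ge p(S)$. After round $i$, the members of $L$ are subsets of $\{r_1,\dots,r_i\}$. We claim that every such subset $S$ has a replacement in $L$.

This is clear for $i=0$. For $i\ge1$, the previous list contains a replacement $S'$ for $S\setminus\{r_i\}$, and $r_i\notin S'$. So $S$ is replaced by $S'$ if $r_i\notin S$, and by $S'\cup\{r_i\}$ if $r_i\in S$. Both sets are in the enlarged list. Pruning discards a set only in favor of a replacement, which proves the claim.

A replacement for an optimal set is feasible and optimal. Step 3 therefore returns an optimal set whenever a feasible set exists.

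**Running time:** Since $|S|\le m$ and $f(S)\le mn$, there are at most $(m+1)(mn+1)$ keys. Store each round's list in an array indexed by key. An entry holds $p(S)$ and a pointer to a linked list of the rules of $S$, so forming $S\cup\{r_i\}$ takes one new cell and constantly many operations. Each of the $m$ rounds, and the final scan, costs $O(m^2n)$ operations. All numbers have polynomial bit length, and the initial counts need only $O(mn)$ containment tests. ∎

## 5 Related work

Both problems and both complexity classifications are due to Davis, Schwarz and Terzi [5]. Their hardness proof assumes the hardness of RED-BLUE SET COVER, introduced by Carr, Doddi, Konjevod and Marathe [3]. It then prescribes which rules apply to which transactions. The proof above assumes only Cook's theorem and writes down the actual items and transactions. The approximation bounds quoted in [5] concern a different objective, minimizing the number of red elements covered. They are not part of Proposition 3.1, and we do not reprove them.

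The closest short argument we know is by Kolaitis, Popa and Qian [7, Theorem 1], for a related selection problem on Horn rules. They reduce from SET COVER and give each rule a false positive of its own, so that an error budget bounds the number of rules. Their argument also adapts to Problem 3.1. Our singleton transactions are the same device, which Angluin and Laird [1] used earlier for conjunctions, starting from VERTEX COVER.

Both of those arguments need a separate hardness proof for the covering problem. In Karp's derivation [6], VERTEX COVER is two reductions away from satisfiability and SET COVER is three. We bypass them with the clauses $\{x_i,\bar x_i\}$, which come from the folklore reduction of satisfiability to HITTING SET. Neither device is new. The simplification comes from using them together: a literal serves as item, rule and false positive at once, and no intermediate problem has to be defined or proved hard.

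For Problem 3.2, the algorithm of [5] solves a cardinality-constrained knapsack problem for each size $k$, with a rescaled budget each time. Its stated running time is $O(m^4n)$, and its optimality is referred to standard arguments. Algorithm 1 rests on the same knapsack principle, due to Bellman [2], in the list form of Nemhauser and Ullmann [8]. Postponing the budget to the last step removes the loop over $k$ and the rescaling, and saves a factor of $m$ in the bound.

## 6 Conclusions

Selection under $\mathcal A_1$ is hard because a CNF formula is almost literally an instance of it. Selection under $\mathcal A_{avg}$ is easy because there are only polynomially many keys and one subset per key suffices. Since the final list does not depend on $\mathbf B$, a single pass also serves every budget.
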